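# Potential surfaces without symmetry: the structure of associative memories with no spurious states

Claude

*Autonomous unpublished manuscript*

Dembo and Zeitouni showed that a smooth additive associative memory, invariant under translations and rotations, is free of spurious states for all stored data exactly when its kernel is superharmonic. We remove the invariance. Under a mild nondegeneracy condition, a smooth additive memory in $\mathbb R^N$ has no spurious states if and only if its kernels are supersolutions of one common, possibly degenerate, elliptic operator. If it fails, it fails with at most $N(N+3)/2$ stored points, and this number is optimal. For translation-invariant memories we obtain the classification for merely continuous kernels. Finally, with *neither symmetry nor smoothness*, we prove that the Coulomb exponent cannot be lowered: if every point can be stored, $N\ge3$, and the wells have depth $O(r^{-s})$ at distance $r$ with $s<N-2$, then spurious traps can be created in every ball. For Lipschitz kernels we obtain the exact rate $r^{2-N}$.

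## I. INTRODUCTION

In Hopfield's associative memory [1], recall is descent on an energy surface, and it may end at a minimum that was never stored. Dembo and Zeitouni [2] (see also Ref. 3) asked which energies exclude this for every choice of the stored data. They imposed three properties.

(P1) The storage rule commutes with translations and rotations.

(P2) The energy is a sum of contributions, one for each stored item.

(P3) There is no strict local minimum away from the stored items.

Their structure theorem says that these hold exactly when each contribution has the form $f(|x-u|^2)$ with

$$d\,f''(d)+\tfrac N2 f'(d)\le0\qquad(d>0),\tag{1}$$

that is, when it is radial and superharmonic off $u$. For $N\ge3$, an attractive well is then at least as singular as the Coulomb well $-|x-u|^{2-N}$.

Later work on dense associative memories [4–7] mostly uses bounded kernels and studies random or well-separated patterns. Harmonic potentials and their variants have also been used to exclude spurious minima in learning [8]. To our knowledge, Ref. 2 is still the most general classification valid for all stored data. It leaves three questions open.

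(a) Necessity is proved only under (P1). Without (P1), the condition $\Delta_xf\le0$ is proposed [Eq. (7) of Ref. 2]. This is sufficient but, as we shall see, not necessary.

(b) When (1) fails, the spurious state is produced by spreading charge over a whole sphere. The number of point memories needed is not determined.

(c) The kernels are twice differentiable and radial. A rough, anisotropic, or position-dependent kernel might conceivably achieve (P3) with much weaker wells.

We address all three. Let $\Omega\subset\mathbb R^N$ be open. A *dictionary* is any family of *kernels* $f$, each having a *site* $u(f)\in\Omega$ and being real and continuous on $\Omega\setminus\{u(f)\}$. Several kernels may share a site, which accounts for the particle types of Ref. 2. A *potential* with $K$ memories is a sum

$$V=\sum_{i=1}^K w_if_i,\qquad w_i>0,\tag{2}$$

of kernels from the dictionary. A local minimum of $V$ is *spurious* if it is not one of the sites $u(f_i)$, and *nondegenerate* if the Hessian there is positive definite.

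A *trap* of $V$ is a nonempty bounded open set $U$ such that $\bar U\subset\Omega$ contains none of the sites $u(f_i)$ and

$$\min_{\bar U}V<\min_{\partial U}V.\tag{3}$$

The trap is *in* a set $B$ if $\bar U\subset B$. A continuous descent started near the bottom of a trap never reaches a memory. Every small ball about a spurious strict minimum is a trap.

For differentiable kernels we replace (P1) by the requirement that the available forces at a point do not all lie in one half-space.

(H) For every $x\in\Omega$ and every unit vector $e$, some kernel $f$ with $u(f)\ne x$ has $e\cdot\nabla f(x)>0$.

Every model of Ref. 2 with a nonconstant kernel satisfies (H). Our first result is the following structure theorem. All proofs are in the Appendix.

**Theorem 1.** Suppose that each kernel is $C^2$ off its site and that (H) holds. Put $K_N=N(N+3)/2$. The following are equivalent.

(a) No potential has a spurious strict local minimum.

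(b) No potential with at most $K_N$ memories has a spurious nondegenerate local minimum.

(c) There are a Borel field $a(x)$ of positive semidefinite matrices of trace one and a locally bounded Borel vector field $b(x)$ such that every kernel satisfies

$$Lf(x):=\operatorname{tr}[a(x)\operatorname{Hess}f(x)]+b(x)\cdot\nabla f(x)\le0\qquad(x\ne u(f)).\tag{4}$$

(d) Every point of $\Omega$ has a neighborhood in which no potential has a trap.

The number $K_N$ is optimal for every $N$. There is $\varphi\in C^\infty(\mathbb R^N\setminus\{0\})$, tending to $-\infty$ at $0$, whose translates satisfy (H) and violate (b), although no potential with fewer than $K_N$ memories has a spurious local minimum, strict or not.

*Remarks.* (1) Inequality (4) passes to positive charge distributions whenever one may differentiate under the integral, as is assumed in Ref. 2. Thus (b) implies (P3) for these distributions too.

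(2) Let $N\ge3$, and let $a$ be positive definite, of trace one, and not a multiple of the identity. The translates of $\varphi(x)=-(x\cdot a^{-1}x)^{1-N/2}$ satisfy (4) with equality and $b=0$. However, $\Delta\varphi>0$ along an eigenvector for the largest eigenvalue of $a$. So the condition $\Delta_xf\le0$ is not necessary.

(3) Under (P1), $N+1$ memories are enough. If a radial $\varphi$ has $\Delta\varphi>0$ at radius $r$, place unit charges at the vertices of a regular simplex of circumradius $r$. At its center the gradient vanishes and the Hessian is a positive multiple of the identity. (The simplex is a familiar source of extra modes in Gaussian mixtures [9].) Giving up rotation invariance therefore raises the size of the test from linear to quadratic in $N$.

(4) Deriving an elliptic operator from a minimum principle is a classical idea. Bony [10] did this for sheaves of smooth harmonic functions, and related convex duality appears in Refs. 11 and 12. We claim no novelty for that step. The content of Theorem 1 is the equivalence for memory potentials, with no sheaf or solvable Dirichlet problem assumed, and the exact value of $K_N$.

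Section II treats translation-invariant dictionaries without smoothness or (H), and recovers the theorem of Ref. 2. Section III contains the main quantitative result, Theorem 3, on the necessity of the Coulomb singularity. Section IV discusses consequences and limitations.

## II. TRANSLATION-INVARIANT MEMORIES WITHOUT SMOOTHNESS

Let $\Omega=\mathbb R^N$. Suppose the dictionary consists of all translates $\varphi(\cdot-u)$ of some collection of profiles $\varphi$, each continuous on $\mathbb R^N\setminus\{0\}$.

**Theorem 2.** The following are equivalent.

(a) No potential has a trap.

(b) No finite sum $\sum_i\varphi_i*\mu_i$, with smooth compactly supported densities $\mu_i\ge0$, has a strict local minimum outside the supports of the $\mu_i$.

(c) There is a constant pair $(a,b)\neq(0,0)$, with $a$ positive semidefinite, such that every profile satisfies

$$\operatorname{tr}(a\operatorname{Hess}\varphi)+b\cdot\nabla\varphi\le0\tag{5}$$

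in the sense of distributions on $\mathbb R^N\setminus\{0\}$.

*Remark.* If the profiles are radial, (5) also holds for $(RaR^T,Rb)$ for every orthogonal $R$. When $a\ne0$, averaging over $R$ gives $\Delta\varphi\le0$. When $a=0$, all directional derivatives are nonpositive, so $\varphi$ is locally constant. Thus (c) reduces to (1), and the structure theorem of Ref. 2 is the radial $C^2$ case.

## III. DEPTH OF THE POTENTIAL WELLS

We now assume neither symmetry nor smoothness. We ask only that every point of a closed ball $B\subset\Omega$ can be stored.

(W) For each $u\in B$ the dictionary contains a kernel $f_u$ with site $u$ that extends to a continuous map $B\to[-\infty,\infty)$ whose only minimum point is $u$. The map $(x,u)\mapsto f_u(x)$ is Borel.

For $u$ in the interior of $B$ and small $r$, the *depth* of the well at distance $r$ is

$$d_u(r)=-\min_{|x-u|=r}f_u(x).\tag{6}$$

**Theorem 3.** Let $N\ge2$. Assume (W), and assume that no potential has a trap in $B$.

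(a) If $N\geq3$, let $\gamma$ be any positive, continuous, nonincreasing function on $(0,\infty)$ with

$$\int_0^1\gamma(r)\,r^{N-3}\,dr<\infty.\tag{7}$$

If $N=2$, let $\gamma\equiv1$. Then $\limsup_{r\to0}d_u(r)/\gamma(r)=\infty$ for a dense set of $u\in B$.

(b) Let $N\ge3$, and suppose each $f_u$ is locally Lipschitz off $u$. Then the set of $u$ with

$$\liminf_{r\to0}\,r^{N-2}d_u(r)>0\tag{8}$$

has positive outer Lebesgue measure in every ball contained in $B$.

(c) Let $N\ge3$, and suppose that all kernels are $C^1$ off their sites and that (H) holds. Then (8) holds for almost every $u\in B$.

*Remarks.* (1) For $N\ge3$ one may take $\gamma(r)=r^{2-N}/\log^2(1/r)$ near $0$. Hence a dense set of wells have depth that is not $O(r^{-s})$ for any $s<N-2$.

(2) The Coulomb dictionary has no traps and has $d_u(r)=r^{2-N}$. So the exponent in (a) and the rate in (8) are optimal. For $N=1$ the finite wells $|x-u|$ produce no traps.

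No differential operator is available under the hypotheses of Theorem 3. We use finitely many kernels as coordinates, build a Markov chain from the absence of traps, and count its passages near a typical point.

Representing a minimum principle by probability measures on boundaries is standard in abstract potential theory (cf. Ref. 13). Pushing an energy measure forward to Euclidean space by harmonic or finite-energy functions is used to study martingale dimension [14,15], which is compared with spectral dimension in Refs. 14 and 16. Those works start from a symmetric Dirichlet form, which we do not have.

For the rest of this section we assume the hypotheses of Theorem 3. An *$n$-frame* consists of a nonempty open set $O\subset B$ and a map

$$\Phi=\Psi(f_1,\dots,f_m):\bar O\to\mathbb R^n,$$

where $\Psi:\mathbb R^m\to\mathbb R^n$ is smooth and $f_1,\dots,f_m$ are kernels with sites outside $\bar O$. Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^{N-n}$, the second factor being absent if $n=N$.

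**Lemma 1.** For $n\in\{2,N\}$ there are an $n$-frame and open balls $D\subset\mathbb R^n$, $D''\subset\mathbb R^{N-n}$ with the following property. For each $y\in D$ there is a Borel map $z\mapsto u(z)$ from $D''$ to $O$ such that $\Phi(u(z))=y$ and $u(z)''=z$. If $n=N$, then also $\Phi(\partial O)\subset\partial D$.

Fix any frame, a finite set $S$ of kernels, and $\delta>0$. For $x\in O$ put

$$U_x=\{\xi\in O:|\Phi(\xi)-\Phi(x)|<\delta\}.$$

An *$(S,\delta)$-chain* is a Markov chain $X_t$ on $\bar O$, stopped at its first time $\tau$ in $\partial O$, whose transition law from each $x\in O$ is finitely supported on $\partial U_x$ and satisfies

$$\mathbb E_xf(X_1)\le f(x)\quad\text{for all }f\in S\cup\{f_1,\dots,f_m\}\text{ with }u(f)\notin\bar U_x.\tag{9}$$

Put $Y_t=\Phi(X_t)$. For $t<\tau$ we have $|Y_{t+1}-Y_t|\le\delta$, with equality if $X_{t+1}\in O$.

Given $y\in\mathbb R^n$ and $\delta\le\rho\le1$, set $I_{-1}=0$ and

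$$I_t=\begin{cases}1,&|Y_t-y|\le2\rho,\\0,&|Y_t-y|\ge3\rho,\\I_{t-1},&\text{otherwise.}\end{cases}$$

Let $\Pi(y,\rho)$ be the number of $t<\tau$ with $I_t=1$ and $I_{t+1}=0$. It counts the outward passages across the annulus. Define

$$\nu_x(y,\rho)=\sup_{S\text{ finite}}\ \inf\big\{\mathbb E_x\Pi(y,\rho):(S,\delta)\text{-chains with }\delta\le\rho\big\}.\tag{10}$$

**Lemma 2.** For every $n$-frame, $S$, and $\delta$, an $(S,\delta)$-chain exists, and every such chain has $\mathbb E_x\tau<\infty$. For each $x\in O$,

$$\limsup_{\rho\to0}\rho^{2-n}\nu_x(y,\rho)<\infty\quad\text{for almost every }y\in\mathbb R^n.\tag{11}$$

For $u\in O$ put

$$\lambda_u=\min_{\partial O}f_u,\qquad h_u=\max(\lambda_u-f_u,0).$$

By (W), $h_u:\bar O\to[0,\infty]$ is continuous, finite off $u$, positive near $u$, and zero on $\partial O$. By (9) and Jensen's inequality,

$$\mathbb E_xh_u(X_1)\ge h_u(x)\quad\text{if }f_u\in S\text{ and }u\notin\bar U_x.\tag{12}$$

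Let $Q(y,\rho)=\{x\in\bar O:|\Phi(x)-y|\ge\rho\}$. A *barrier at $y$* is a continuous function $h:\bar O\to[0,\infty)$ with two properties. It vanishes on $\partial O$ but not identically. On each set $Q(y,\rho)$, $\rho>0$, it is a uniform limit of finite nonnegative combinations of functions $h_u$ with $\Phi(u)=y$.

**Lemma 3.** For any $2$-frame, the set of $y\in\mathbb R^2$ at which a barrier exists has measure zero.

The link with Theorem 3(a) is that wells obeying a bound of type (7), when averaged over $N-2$ coordinates, produce a barrier at every $y\in D$.

## IV. CONSEQUENCES AND LIMITATIONS

### A. Bounded and learned kernels

Let $N\ge2$. Let $k$ be real and continuous on $\Omega\times\Omega$, with $k(\cdot,u)$ minimized only at $u$. By Theorem 3(a), every ball in $\Omega$ contains a trap of some sum $\sum_iw_ik(x,u_i)$.

The weights may be taken equal to one and the sites distinct. Indeed, (3) survives small uniform perturbations, so we may make the weights rational, clear denominators, and split each multiple site into nearby simple ones. Traps are also unchanged when a strictly increasing function is applied to the energy.

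This covers, for example,

$$-\log\sum_i\exp\big[-\beta|F(x)-F(u_i)|^2\big]$$

for every $\beta>0$ and every continuous injective feature map $F$. No fixed representation of this kind removes spurious traps for all stored data.

### B. Smooth kernels

Let $N\ge3$, and consider a $C^2$ dictionary satisfying (H) and (W). If no $K_N$ or fewer memories create a spurious nondegenerate minimum, Theorem 1(d) lets us apply Theorem 3(c) in small balls. So either almost every well has the Coulomb depth (8), or at most $N(N+3)/2$ memories create a spurious exponentially stable equilibrium of $\dot x=-\nabla V$.

### C. Limitations

As in the structure theorem of Ref. 2, stored points may be arbitrarily close together. Theorem 3 does not restrict memories designed only for a prescribed minimum separation. For merely continuous kernels we obtain the exact exponent, but (7) leaves a logarithmic gap to (8). For $N=2$ we prove that wells must be unbounded, but not that they must be logarithmic. The discrete model on the hypercube is not treated.

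## APPENDIX

Let $\mathcal J$ be the space of pairs $(M,p)$, where $M$ is a symmetric $N\times N$ matrix and $p\in\mathbb R^N$. Its dimension is $K_N$. Write $Jf(x)=(\operatorname{Hess}f(x),\nabla f(x))$. We use two standard facts.

*Separation.* If a convex cone $\mathcal C\subset\mathcal J$ contains no $(M,0)$ with $M$ positive definite, then there is $(a,b)\ne0$, with $a$ positive semidefinite, such that

$$\operatorname{tr}(aM)+b\cdot p\le0\quad\text{for all }(M,p)\in\mathcal C.\tag{A1}$$

Indeed, the two disjoint convex cones are separated by a hyperplane through $0$. The inequality $\operatorname{tr}(aM)\ge0$ for all positive definite $M$ makes $a$ positive semidefinite.

*Selection.* A set-valued map between subsets of Euclidean spaces that has nonempty values, is locally bounded, and has closed graph admits a Borel selection. One may take the lexicographically least element.

**Proof of Theorem 1.** The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are immediate.

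(b)$\Rightarrow$(c). Fix $x$, and let $\mathcal C$ be the convex cone generated by the $Jf(x)$ with $u(f)\ne x$. By Carathéodory's theorem for cones, each element of $\mathcal C$ is a nonnegative combination of at most $K_N$ generators. By (b), no element has the form $(M,0)$ with $M$ positive definite. Take $(a,b)$ as in (A1). If $a=0$, then $b\ne0$, and (A1) contradicts (H). Hence the set $\Lambda(x)$ of pairs $(a,b)$ satisfying (A1), with $a$ positive semidefinite of trace one, is nonempty.

The graph of $\Lambda$ is closed, since each $Jf$ is continuous off $u(f)$. Given $x_0$, (H) and compactness of the unit sphere provide $c>0$ and finitely many kernels $g_i$, with sites different from $x_0$, such that

$$\max_i\,v\cdot\nabla g_i(x)\ge c|v|$$

for all $v\in\mathbb R^N$ and all $x$ near $x_0$. For $(a,b)\in\Lambda(x)$ this gives $c|b|\le\max_i\|\operatorname{Hess}g_i(x)\|$. So $\Lambda$ is locally bounded, and a Borel selection proves (c).

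(c)$\Rightarrow$(d). Put $q(x)=|x-x_0|^2$. Then $Lq=2+2b(x)\cdot(x-x_0)>0$ on a small ball about $x_0$. Suppose $V$ has a trap $U$ in this ball. For small $\epsilon>0$, the minimum of $V-\epsilon q$ over $\bar U$ is attained in $U$. At that point $L(V-\epsilon q)\ge0$, contradicting $LV\le0<Lq$.

*Optimality.* Write $K=K_N$. Choose a basis

$$\ell_i(M,p)=\operatorname{tr}(a_iM)+b_i\cdot p,\qquad1\le i\le K,$$

of the dual of $\mathcal J$ with every $a_i$ positive definite. This is possible because such forms make up an open set. If $E_1,\dots,E_K$ is the dual basis, then $(\mathrm{Id},0)=\sum_j(\operatorname{tr}a_j)E_j$. Subtract a small positive multiple of $\sum_kE_k$ from each $E_j$, and perturb slightly. This gives a basis $T_j=(M_j,p_j)$ with

$$p_j\ne0,\qquad\ell_i(T_j)<0\ \ (i\ne j),\qquad(\mathrm{Id},0)=\sum_jc_jT_j\ \text{ with all }c_j>0.\tag{A2}$$

Let $\psi(x)=-r^{-\kappa}e^{-\kappa r}$, where $r=|x|$. Its radial derivatives satisfy $\psi'>0$ and $\psi''\le-\kappa(1+1/r)\psi'$. Therefore

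$$\ell_i(J\psi)\le\psi'\Big[-\kappa\Big(1+\frac1r\Big)\lambda_{\min}(a_i)+\frac{\operatorname{tr}a_i}{r}+|b_i|\Big]<0$$

for all $i$ and all $x\ne0$, once $\kappa$ is large.

Put $z_j=jp_j/|p_j|$. Multiplying each $T_j$ by a positive number preserves (A2), so we may assume $p_j=\nabla\psi(z_j)$. Let

$$q_j(x)=\tfrac12x\cdot[M_j-\operatorname{Hess}\psi(z_j)]x.$$

Take a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<\epsilon<1/2$ put $\theta_\epsilon(x)=\theta(\log|x|/\log\epsilon)$, with $\theta_\epsilon(0)=1$. This function is smooth, equals $1$ near $0$, vanishes for $|x|\ge\epsilon$, and satisfies

$$|x|\,|\nabla\theta_\epsilon|+|x|^2\|\operatorname{Hess}\theta_\epsilon\|\le C/|\log\epsilon|.$$

Define

$$\varphi(x)=\psi(x)+\sum_j(\theta_\epsilon q_j)(x-z_j).$$

The balls $B_j=\{|x-z_j|\le\epsilon\}$ are disjoint, and $J\varphi(z_j)=T_j$. As $\epsilon\to0$, uniformly on $B_j$,

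$$J\varphi(x)=[1-\theta_\epsilon(x-z_j)]J\psi(z_j)+\theta_\epsilon(x-z_j)T_j+o(1).$$

For small $\epsilon$ it follows that, for every $i$,

$$\ell_i(J\varphi(x))<0\quad\text{whenever }x\notin B_i\cup\{0\}.\tag{A3}$$

Since $\varphi=\psi$ near $0$, the translates of $\varphi$ satisfy (H). By (A2), the potential $\sum_jc_j\varphi(x+z_j)$ has a spurious nondegenerate minimum at $0$.

Now let $V$ have fewer than $K$ memories, at sites $u_k$, and let $x$ be any other point. Some $B_i$ contains none of the differences $x-u_k$. By (A3), $\ell_i(JV(x))<0$, which is impossible at a local minimum. $\square$

**Proof of Theorem 2.** Let $\mathcal C$ be the convex cone generated by the jets $J(\varphi*\mu)(0)$, where $\varphi$ is a profile and $0\le\mu\in C_c^\infty(\mathbb R^N\setminus\{0\})$. These convolutions are smooth near $0$. For an operator $L$ with constant coefficients, $L(\varphi*\mu)(0)=\langle L\varphi,\mu(-\,\cdot)\rangle$. So (A1) for this cone is exactly (5).

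If (c) fails, separation shows that some sum $\sum_i\varphi_i*\mu_i$ has a nondegenerate minimum at $0$. Thus (b) fails. On a small closed ball about $0$, this sum is a uniform limit of Riemann sums, which are potentials with sites outside the ball. The strict inequality (3) passes to a sufficiently fine Riemann sum, so (a) fails too.

Conversely, assume (c), and let $L$ be the operator in (5). Let $V$ be a potential or a sum as in (b). Let $U$ be bounded and open, with $\bar U$ disjoint from the sites or supports. The mollifications $V_\eta$ converge uniformly to $V$ on $\bar U$ and satisfy $LV_\eta\le0$ there for small $\eta$. Take $q=b\cdot x$ if $b\ne0$, and $q=|x|^2$ otherwise. Then $Lq>0$, so for $\epsilon>0$ the function $V_\eta-\epsilon q$ attains its minimum over $\bar U$ on $\partial U$. Letting $\epsilon,\eta\to0$ excludes (3). This proves (a) and (b). $\square$

**Proof of Lemma 1.** We may suppose $B=\{|x|\le R\}$. By (W), the functions $e^{f_v}$, $v\in B$, are real and continuous on $B$ and separate its points. By the Stone–Weierstrass theorem there is $P:B\to\mathbb R^n$, with components polynomial in finitely many functions $e^{f_{v_1}},\dots,e^{f_{v_m}}$, such that $|P(x)-x'|\le R/4$ on $B$.

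Put $\Theta(x)=(P(x),x'')$. For $|p|\le R/2$, the map $x\mapsto p+x-\Theta(x)$ sends $B$ into $\{|x|\le3R/4\}$. By Brouwer's theorem the equation $\Theta(x)=p$ has a solution, and all its solutions lie in that smaller ball.

Choose $D\times D''\subset\{|p|<R/2\}$ so that $\bar D$ misses the finitely many points $P(v_i)$. Let

$$O=\{x:|x|<R,\ P(x)\in D\},\qquad\Phi=P|_{\bar O}.$$

No $v_i$ lies in $\bar O$, so this is a frame. For $y\in D$, take $u(z)$ to be a Borel selection from $\Theta^{-1}(y,z)\subset O$. If $n=N$, then $O\subset\{|x|\le3R/4\}$, and so $\Phi(\partial O)\subset\partial D$. $\square$

**Proof of Lemma 2.** Constants $C$ below depend only on the frame.

*Existence.* Fix $x\in O$. Let $g$ be the vector of the finitely many kernels to which (9) applies at $x$. Suppose the compact convex hull of $g(\partial U_x)$ misses the orthant $\{s:s\le g(x)\}$. Strict separation then gives a nonzero vector $w\ge0$ with

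$$w\cdot g(x)<\min_{\partial U_x}w\cdot g.$$

So $U_x$ is a trap in $B$, contrary to hypothesis. Hence some finite convex combination of points of $g(\partial U_x)$ is at most $g(x)$ in each coordinate. It defines the transition law at $x$.

*An energy bound.* Consider any $(S,\delta)$-chain. Choose $c_0$ with $|f_i|\le c_0$ on $\bar O$ for $i\le m$. Put

$$Z=\sum_{i\le m}e^{-f_i},\qquad\zeta(x)=\mathbb E_xZ(X_1)-Z(x),\qquad\eta_i=f_i(X_1)-f_i(x).$$

Taylor's formula gives

$$e^{-f_i(X_1)}-e^{-f_i(x)}\ge-e^{-f_i(x)}\eta_i+\tfrac12e^{-c_0}\eta_i^2.$$

Since $\mathbb E_x\eta_i\le0$ by (9),

$$\zeta(x)\ge\tfrac12e^{-c_0}\sum_{i\le m}\big(|\mathbb E_x\eta_i|+\mathbb E_x\eta_i^2\big).\tag{A4}$$

Telescoping and monotone convergence give

$$\mathbb E_x\sum_{t<\tau}\zeta(X_t)\le\max_{\bar O}Z\le C.\tag{A5}$$

The map $\Psi$ is Lipschitz on $[-c_0,c_0]^m$, so

$$\delta^2\,\mathbb P_x(X_1\in O)\le\mathbb E_x|Y_1-Y_0|^2\le C\zeta(x).$$

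With (A5) this yields $\mathbb E_x\tau\le1+C\delta^{-2}$.

*Counting passages.* Let $\delta\le\rho\le1$. Take a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ within distance $2\rho$ of $y$, vanishes at distance at least $3\rho$, and has first and second derivatives bounded by $C\rho^{-2}$. Taylor's formula for $\chi\circ\Psi$, together with (A4), gives

$$|\mathbb E_x\chi(Y_1)-\chi(\Phi(x))|\le C\rho^{-2}\zeta(x)\,1_{\{|\Phi(x)-y|<4\rho\}}.\tag{A6}$$

The indicator is justified because a step has length at most $\rho$.

Each maximal run of times $t<\tau$ with $I_t=1$ begins where $\chi=1$. If it is followed by $I=0$, it ends with a step to a point where $\chi=0$. Telescoping over these runs shows that

$$\Pi(y,\rho)\le\sum_{t<\tau}I_t[\chi(Y_t)-\chi(Y_{t+1})].$$

Since $I_t$ is determined by $X_0,\dots,X_t$ and $\mathbb E_x\tau<\infty$, (A6) implies

$$\rho^2\,\mathbb E_x\Pi(y,\rho)\le C\,\mathbb E_x\sum_{t<\tau}\zeta(X_t)1_{\{|Y_t-y|<4\rho\}}.$$

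Thus, if the open balls with centers $y_i$ and radii $4\rho_i$ are disjoint and $\delta\le\rho_i\le1$, then (A5) gives

$$\sum_i\rho_i^2\,\mathbb E_x\Pi(y_i,\rho_i)\le C.\tag{A7}$$

*Covering.* Let $G$ be the set of $y$ at which the upper limit in (11) is infinite, and fix $M>0$. Each $y\in G$ has a radius $\rho_y\le1$ and a finite set $S_y$ such that

$$\mathbb E_x\Pi(y,\rho_y)\ge M\rho_y^{\,n-2}$$

for every $(S_y,\delta)$-chain with $\delta\le\rho_y$. Let $W\supset G$ be the union of the open balls with centers $y\in G$ and radii $4\rho_y$.

Any compact subset of $W$ is covered by finitely many of these balls. By the Vitali covering lemma it is covered by the triples of a finite disjoint subfamily, with centers $y_i$ and radii $4\rho_i$. Take one chain for $S=\bigcup_iS_{y_i}$ and $\delta=\min_i\rho_i$. It is an $(S_{y_i},\delta)$-chain for every $i$, so (A7) gives $M\sum_i\rho_i^n\le C$.

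The compact set therefore has measure at most $C/M$, and so does $W$. Since $M$ is arbitrary, $G$ is null. $\square$

In the remaining proofs, fix a dense sequence $(x_j)$ in $O$. Call $y$ *typical* if it differs from every $\Phi(x_j)$ and the upper limit in (11) is finite for every $x=x_j$. By Lemma 2, almost every $y$ is typical.

**Proof of Lemma 3.** Suppose the statement is false. Then uncountably many typical points have a barrier. Choose one barrier for each. The resulting pairs form an uncountable subset of the separable metric space $\mathbb R^2\times C(\bar O)$, so some pair $(y,h)$ is not isolated among them.

Choose $x=x_j$ with $h(x)>0$. As $n=2$ and $y$ is typical, there are $M<\infty$ and $\rho_0\in(0,1]$ such that $\nu_x(y,\rho)<M$ for $\rho<\rho_0$.

Given $\epsilon>0$, take another pair $(\tilde y,\tilde h)$ with

$$\|h-\tilde h\|_\infty<\epsilon,\qquad0<\rho:=|y-\tilde y|/5<\rho_0.$$

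Choose a finite nonnegative combination $g_0$ of functions $h_u$ with $\Phi(u)=y$ that is within $\epsilon$ of $h$ on $Q(y,\rho)$. Choose $g_1$ in the same way for $\tilde h$ on $Q(\tilde y,\rho)$. Let $S$ contain the kernels used in $g_0$ and $g_1$. By (10) there is an $(S,\delta)$-chain with $\delta\le\rho$ and $\mathbb E_x\Pi<M$, where $\Pi=\Pi(y,\rho)$.

Let $t<\tau$. If $I_t=0$, then $|Y_t-y|>2\rho$, so $\bar U_{X_t}\subset Q(y,\rho)$. If $I_t=1$, then $|Y_t-y|<3\rho$, so $|Y_t-\tilde y|>2\rho$ and $\bar U_{X_t}\subset Q(\tilde y,\rho)$. In both cases (12) applies to every term of $g_{I_t}$, and $g_{I_t}$ is within $2\epsilon$ of $h$ at $X_t$ and at $X_{t+1}$. Hence the sum

$$\Sigma=\sum_{t<\tau}\big[g_{I_t}(X_{t+1})-g_{I_t}(X_t)\big]$$

has bounded terms, and $\mathbb E_x\Sigma\ge0$.

The times $t<\tau$ split into at most $2\Pi+2$ runs on which $I_t$ is constant. On each run the sum telescopes, and it differs from the corresponding increment of $h$ by at most $4\epsilon$. Since $h(X_\tau)=0$,

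$$\Sigma\le-h(x)+8\epsilon(\Pi+1).$$

Taking expectations gives $h(x)\le8\epsilon(M+1)$. Neither $h(x)>0$ nor $M$ depends on $\epsilon$, so this is a contradiction. $\square$

**Proof of Theorem 3.** The hypotheses pass to every smaller closed ball. For (a) it is therefore enough to find one suitable point in $B$, and for (b) a non-null set of them.

(a) Suppose the upper limit is finite for every $u$ in the interior of $B$. Take the $2$-frame of Lemma 1. We construct a barrier at every $y\in D$, contradicting Lemma 3.

If $N=2$, each $f_u(u)$ is finite. So $h_u$ itself is a barrier at $\Phi(u)$, and $D\subset\Phi(O)$.

Let $N\ge3$. For each $u\in O$ there is an integer $k$ with

$$h_u(x)\le k\gamma(|x-u|)\qquad(x\in\bar O\setminus\{u\}).\tag{A8}$$

Fix $y\in D$, and let $u(z)$ be as in Lemma 1. For given $k$ and $j$, consider the set of $z\in D''$ such that $u(z)$ satisfies (A8) and $h_{u(z)}(x_j)>0$. It is Borel, since $\lambda_u$ and (A8) are determined by values on countable dense sets. These countably many sets cover $D''$, so one of them, say $A$, has positive measure. Put

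$$h(x)=\int_Ah_{u(z)}(x)\,dz.$$

Then $h(x_j)>0$, and $h=0$ on $\partial O$.

For $z\ne x''$ the integrand is at most $k\gamma(|x''-z|)$. By (7), $\gamma(|\cdot|)$ is locally integrable on $\mathbb R^{N-2}$, so the integrands are uniformly integrable as $x$ ranges over $\bar O$. If $\xi\to x$, then $h_{u(z)}(\xi)\to h_{u(z)}(x)<\infty$ for every $z\neq x''$. Vitali's convergence theorem shows that $h$ is finite and continuous on $\bar O$.

Finally, a nonempty $Q(y,\rho)$ is at positive distance from $\{\Phi=y\}$. By (A8), $z\mapsto h_{u(z)}$ is a bounded map from $A$ into the separable Banach space $C(Q(y,\rho))$. It is Borel because its point evaluations are. Its Bochner integral, which is the restriction of $h$, lies in the closed convex cone generated by its values. Thus $h$ is a barrier at $y$.

(b) Take the $N$-frame of Lemma 1. It is built from kernels $f_v$ with sites outside the compact set $\bar O$, so $\Phi$ is Lipschitz on $\bar O$, with constant $\ell$, say. We show that (8) holds for every $u\in O$ such that $y=\Phi(u)\in D$ is typical.

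Choose $x=x_j$ with $h_u(x)>0$. Let $\rho$ be so small that $2\rho<|\Phi(x)-y|$ and $3\rho<\operatorname{dist}(y,\partial D)$. Put

$$H(\rho)=\max_{Q(y,\rho)}h_u.$$

Consider any $(\{f_u\},\delta)$-chain with $\delta\le\rho$, started at $x$. Let $\sigma$ be the first time at which $|Y_t-y|\le2\rho$. Up to and including time $\sigma\wedge\tau$ the chain stays in $Q(y,\rho)$. By (12), $h_u(X_{t\wedge\sigma\wedge\tau})$ is a submartingale bounded by $H(\rho)$.

We have $h_u(X_\tau)=0$. Also $Y_\tau\in\partial D$, so $\sigma\le\tau$ implies $\Pi(y,\rho)\ge1$. Therefore

$$h_u(x)\le H(\rho)\,\mathbb P_x(\sigma\le\tau)\le H(\rho)\,\mathbb E_x\Pi(y,\rho).$$

Taking the infimum over chains gives $h_u(x)\le H(\rho)\nu_x(y,\rho)$. Since $y$ is typical, there is $c>0$ with

$$H(\rho)\ge c\rho^{2-N}\quad\text{for all small }\rho.\tag{A9}$$

Put $r=\rho/\ell$, and let $\xi\in Q(y,\rho)$ attain $H(\rho)$. Then $|\xi-u|\ge r$ and $f_u(\xi)=\lambda_u-H(\rho)$. Fix $r_0$ such that the closed ball of radius $r_0$ about $u$ lies in $O$. The kernel $f_u$ is bounded on the part of $\bar O$ at distance at least $r_0$ from $u$. So for small $\rho$, (A9) forces $|\xi-u|<r_0$ and makes $f_u(\xi)$ smaller than every value of $f_u$ on the sphere of radius $r_0$.

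The shell between the radii $r$ and $r_0$ is not a trap of $f_u$. The minimum of $f_u$ over the closed shell is therefore attained on the inner sphere. Hence

$$d_u(r)\ge c(\ell r)^{2-N}-\lambda_u,$$

which gives (8).

Thus $\Phi$ maps the set of $u\in O$ satisfying (8) onto a set containing almost all of $D$. A Lipschitz map into $\mathbb R^N$ sends null subsets of $\mathbb R^N$ to null sets, so that set of $u$ is not null.

(c) Let $x_0$ be interior to $B$. By (H) there are $N$ kernels, with sites different from $x_0$, whose gradients at $x_0$ are linearly independent. They are the components of a $C^1$ diffeomorphism $\Phi$ near $x_0$. Let $O$ be the local preimage of a small ball $D$ about $\Phi(x_0)$. This is a Lipschitz $N$-frame with $\Phi(\partial O)=\partial D$.

The argument in (b) gives (8) at every $u\in O$ for which $\Phi(u)$ is typical. Since $\Phi^{-1}$ preserves null sets, (8) holds almost everywhere in $O$. Countably many such sets $O$ cover the interior of $B$. $\square$

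---

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. U.S.A. **79**, 2554 (1982).

[2] A. Dembo and O. Zeitouni, Phys. Rev. A **37**, 2134 (1988).

[3] C. M. Bachmann, L. N. Cooper, A. Dembo, and O. Zeitouni, Proc. Natl. Acad. Sci. U.S.A. **84**, 7529 (1987).

[4] D. Krotov and J. J. Hopfield, Adv. Neural Inf. Process. Syst. **29** (2016).

[5] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, J. Stat. Phys. **168**, 288 (2017).

[6] H. Ramsauer *et al.*, "Hopfield networks is all you need," International Conference on Learning Representations (2021).

[7] B. Hoover, Z. Shi, K. Balasubramanian, D. Krotov, and P. Ram, "Dense associative memory with Epanechnikov energy," Conference on Neural Information Processing Systems (2025).

[8] R. Panigrahy, S. Sachdeva, and Q. Zhang, arXiv:1702.00458.

[9] M. Á. Carreira-Perpiñán and C. K. I. Williams, "An isotropic Gaussian mixture can have more modes than components," technical report, University of Edinburgh (2003).

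[10] J.-M. Bony, Ann. Inst. Fourier **17** (1), 353 (1967).

[11] L. Hörmander, *Notions of Convexity* (Birkhäuser, Boston, 1994).

[12] F. R. Harvey and H. B. Lawson, Jr., arXiv:1301.4914.

[13] G. Mokobodzki and D. Sibony, Ann. Inst. Fourier **17** (1), 401 (1967).

[14] M. Hino, arXiv:1205.5617.

[15] S. Eriksson-Bique and M. Murugan, arXiv:2510.13659.

[16] A. Chen and M. Murugan, arXiv:2610.39312.
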